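\documentclass[a4paper,11pt,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ms}[1]{\mathcal{M}^{\mathrm{sym}}_{#1}}
\newcommand{\setR}{\mathds{R}}
\newcommand{\E}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A fourth-root law for sketching with positive maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch of a semidefinite program has to send positive semidefinite matrices to positive semidefinite matrices. We ask how much such a map must distort the Hilbert-Schmidt norm on a space spanned by $m$ matrices of arbitrary size, if it may depend on them. The answer is $m^{1/4}$. We construct a completely positive map into dimension $m+1$ with distortion at most $(1+2\sqrt m)^{1/2}$. For completely positive maps from dimension $D$ to dimension $d\geq Cm$, we show that the worst-case distortion has order $\min\{m^{1/4},\sqrt{D/d}\}$. Maps which are only positive achieve constant distortion on the instances that prove this bound. Nevertheless, we construct spaces on which every positive map into dimension $2^{m^{o(1)}}$ has distortion $m^{1/4-o(1)}$.

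\medskip
\noindent\textbf{Keywords:} sketching; positive maps; subspace embeddings; Hilbert-Schmidt norm; quantum expanders.

\noindent\textbf{MSC Subjects:} \emph{Main:} 15B48 \emph{Secondary:} 46L07, 60B20, 68W20, 90C22
\end{abstract}

\tableofcontents

\section{Introduction}

A semidefinite program (SDP) or a linear matrix inequality is often specified by a small number $m$ of matrices of very large dimension $D$. One would like to replace them by matrices of a smaller dimension $d$, using a linear map. If this map is positive, then every solution of the original matrix inequality also solves the sketched one. The Hilbert-Schmidt geometry of the data is a different matter. Without positivity, $m$ coordinates describe it exactly. With positivity, it is not clear how much of it can be kept.

Bluhm and Stilck Fran\c{c}a \cite{BF19} sketch SDPs by the map $X\mapsto SXS^T$, where $S$ is a Johnson-Lindenstrauss transform. The error in the scalar products then scales with Schatten $1$-norms, as it does in the work of Stark and Harrow \cite{SH16}. One of the two $1$-norms was later replaced by a $2$-norm \cite{PLT20,GPST24}. In \cite[Theorem 3.2]{BF19} it is shown that a small error relative to the $2$-norms of $D+1$ matrices forces $d=\Omega(D)$, and the case of fewer matrices is raised as a problem. There are related obstructions for quantum channels: for random channels that ignore the data \cite{HMS11}, for exact compression relative to a set of measurements \cite{BRW18}, and, via quantum expanders, for compression in trace norm \cite{WCD26}.

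These results fix the accuracy and bound the dimension. We ask the opposite question. \emph{Suppose that $d$ has to be polynomial in $m$, whatever the value of $D$, and that the positive map may be tailored to the data. What is the smallest distortion of the Hilbert-Schmidt norm that can be guaranteed on the span of the $m$ matrices?} A Gaussian sketch gives distortion $\OO(\sqrt{D/d})$, which is unbounded in $D$. We are not aware of an earlier bound in terms of $m$ alone.

We show that the answer is $m^{1/4+o(1)}$. The upper bound $(1+2\sqrt m)^{1/2}$ is achieved by a deterministic, completely positive map with $d=m+1$. A single conjugation $X\mapsto SXS^T$ achieves the same order with $d=\OO(m^4)$. The output has to be noncommutative for this, as sketches with diagonal output can be forced to have distortion $\Omega(\sqrt m)$.

For completely positive maps, we determine the worst case up to a constant factor whenever $Cm\leq d\leq D$. It is $\min\{m^{1/4},\sqrt{D/d}\}$, so the better of our sketch and the Gaussian sketch is always optimal. The hard instances are random matrices.

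The main difficulty is the lower bound for maps which are only positive. Random matrices are useless here, because such maps sketch them with constant distortion. We use tensor products of Gaussian sketches of sign matrices, indexed by the leaves of a tree. On their span, every positive map has distortion at least
\[
\frac{m^{1/4}}{e^{C\sqrt{\log m}}\sqrt{\log(2d)}}.
\]

Section~\ref{sec:prelim} collects notation and the known inequalities that we use. The sketch is constructed in Section~\ref{sec:upper}. Section~\ref{sec:random} treats random matrices and settles the completely positive case, and Section~\ref{sec:positive} proves the lower bound for all positive maps. In Section~\ref{sec:summary} we combine the bounds and state what they leave open.

\section{Preliminaries}\label{sec:prelim}

All matrices are real. We write $\M_{d,D}$ for the $d\times D$ matrices, $\Ms{D}$ for the symmetric $D\times D$ matrices, and $[n]=\{1,\ldots,n\}$. The Hilbert-Schmidt scalar product is $\langle A,B\rangle=\Tr(A^TB)$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|_\infty$, the Euclidean norm of a vector is $|\cdot|$, and $\tau$ is the trace divided by the dimension. The letters $c,C$ denote positive absolute constants whose values may change.

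A linear map $\Phi:\Ms{D}\to\Ms{d}$ is \emph{positive} if $X\geq0$ implies $\Phi(X)\geq0$. It is \emph{completely positive} if $\Phi(X)=\sum_l S_lXS_l^T$ for some $S_l\in\M_{d,D}$. A positive map $\Psi$ is \emph{subunital} if $\Psi(\id)\leq\id$, in which case $\|\Psi(X)\|_\infty\leq\|X\|_\infty$. Every positive map can be written as
\begin{equation}\label{eq:normal}
\Phi(X)=\rho^{1/2}\Psi(X)\rho^{1/2},\qquad \rho=\Phi(\id),
\end{equation}
with $\Psi$ positive and subunital. Indeed, $\pm\Phi(X)\leq\|X\|_\infty\rho$, so $\Phi(X)$ is supported on the range of $\rho$, where $\rho$ can be inverted.

\begin{defi}[Distortion]
The distortion of $\Phi$ on a nonzero subspace $V\subseteq\Ms{D}$ is
\[
\dist(\Phi,V)=\frac{\max\{\|\Phi(X)\|_2: X\in V,\ \|X\|_2=1\}}{\min\{\|\Phi(X)\|_2: X\in V,\ \|X\|_2=1\}},
\]
with the value $\infty$ if the denominator vanishes.
\end{defi}

Our lower bounds compare the identity with a family of other matrices. If $V$ contains $\id,U_1,\ldots,U_n$, the definition gives
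\begin{equation}\label{eq:criterion}
\sum_{i=1}^n\|\Phi(U_i)\|_2^2\leq\Lambda\|\Phi(\id)\|_2^2
\quad\Longrightarrow\quad
\dist(\Phi,V)^2\geq\frac1\Lambda\sum_{i=1}^n\tau(U_i^2).
\end{equation}

We call a matrix \emph{Gaussian} if its entries are independent standard normal variables. The following facts are standard.

\begin{lem}\label{lem:gauss}
Let $S\in\M_{d,D}$ be Gaussian.
\begin{enumerate}
\item[(a)] For $t\geq0$, the event $\|S\|_\infty>\sqrt D+\sqrt d+t$ has probability at most $e^{-t^2/2}$. If $d\leq D$, so does the event that the smallest of the $d$ singular values of $S$ is below $\sqrt D-\sqrt d-t$.
\item[(b)] Let $V\subseteq\Ms{D}$ be a subspace and $d\geq C\dim V$. With probability at least $1-Ce^{-cd}$, all $X\in V$ satisfy
\[
\|SX\|_2\leq2\sqrt d\,\|X\|_2,\qquad \|SXS^T\|_2\geq\frac{d}{12}\|X\|_2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is \cite[Theorem II.13]{DS01}. For (b), let $T$ be Gaussian with $k$ rows. For a fixed matrix $X\neq0$, the ratio $\|TX\|_2^2/\|X\|_2^2$ is a convex combination of independent $\chi^2_k$ variables. It therefore lies in $[0.9k,1.1k]$ with probability at least $1-2e^{-ck}$. By a union bound over a $1/10$-net, the inequalities
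\[
\tfrac12\sqrt k\,\|X\|_2\leq\|TX\|_2\leq2\sqrt k\,\|X\|_2
\]
hold on any fixed space of matrices of dimension at most $ck$, with probability at least $1-2e^{-ck}$. Taking $T=S$ gives the first claim. For the second, let $S_1,S_2$ be disjoint blocks of $k=\lfloor d/2\rfloor$ rows of $S$. Apply the inequalities to $S_1$ and $V$, and then to $S_2$ and $VS_1^T$. The submatrix $S_2XS_1^T$ of $SXS^T$ has norm at least $k\|X\|_2/4$.
\end{proof}

Section~\ref{sec:positive} relies on three known inequalities. For a random symmetric matrix $Z$ and $p\geq1$, we use the norm $\|Z\|_{(p)}=(\E\,\tau(|Z|^p))^{1/p}$.

\begin{thm}\label{thm:tools}
Let $a_i\in\Ms{d}$ and $b_i\in\Ms{d'}$ be finite families, and let $\omega_i,\omega_i'$ be independent uniform signs.
\begin{enumerate}
\item[(a)] \emph{(Haagerup's Cauchy-Schwarz inequality \cite{Haa85}, \cite[Chapter 7]{Pis03})}
\[
\Big\|\sum_i a_i\otimes b_i\Big\|_\infty^2\leq\Big\|\sum_i a_i\otimes a_i\Big\|_\infty\Big\|\sum_i b_i\otimes b_i\Big\|_\infty.
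\]
\item[(b)] \emph{(Noncommutative Khintchine inequality \cite{LP86,Buc05})} For even $p\geq2$,
\[
\Big\|\sum_i\omega_ia_i\Big\|_{(p)}\leq\sqrt p\,\Big\|\sum_ia_i^2\Big\|_{(p/2)}^{1/2}.
\]
\item[(c)] \emph{(Decoupling \cite[Theorem 8.11]{FR13})} For any $x_{ij}\in\Ms{d}$ and $p\geq1$,
\[
\Big\|\sum_{i\neq j}\omega_i\omega_jx_{ij}\Big\|_{(p)}\leq4\,\Big\|\sum_{i,j}\omega_i\omega_j'x_{ij}\Big\|_{(p)}.
\]
\end{enumerate}
\end{thm}

\section{Sketching $m$ matrices in dimension $m+1$}\label{sec:upper}

We will store the coordinates of $X$ in the first row and column of the sketch, and fill in the other entries so that the map becomes positive. To keep these entries small, we need a factorization of an orthonormal basis of $V$. Factorizations of this form were used by Cadilhac \cite{Cad19} in the study of Khintchine inequalities. We give a direct proof of the version that we need.

\begin{lem}\label{lem:factor}
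Let $B_1,\ldots,B_m\in\Ms{D}$ be orthonormal. There are $\Sigma\geq0$ and $L_1,\ldots,L_m\in\Ms{D}$ such that
\[
B_i=L_i\Sigma+\Sigma L_i,\qquad\sum_{i=1}^mL_i^2\leq\id,\qquad\|\Sigma\|_2^2\leq\frac m2.
\]
\end{lem}
\begin{proof}
For symmetric $L$ and $\Sigma\geq0$ we have
\begin{equation}\label{eq:half}
\|L\Sigma+\Sigma L\|_2^2=2\|L\Sigma\|_2^2+2\Tr(L\Sigma L\Sigma)\geq2\|L\Sigma\|_2^2.
\end{equation}
For $\Sigma>0$, the operator $\mathcal J_\Sigma(L)=L\Sigma+\Sigma L$ on $\Ms{D}$ is self-adjoint and positive definite. Fix $\epsilon\in(0,1)$ and consider
\[
F(\Sigma)=\sum_{i=1}^m\langle B_i,\mathcal J_\Sigma^{-1}(B_i)\rangle+2\Tr\Sigma-2\epsilon\log\det\Sigma.
\]
The first sum is nonnegative, so $F$ tends to infinity if an eigenvalue of $\Sigma$ tends to $0$ or to $\infty$. Hence $F$ has a minimizer $\Sigma>0$. Put $L_i=\mathcal J_\Sigma^{-1}(B_i)$. The derivative of the $i$-th summand in the direction $H$ is $-\langle L_i,\mathcal J_H(L_i)\rangle=-2\Tr(HL_i^2)$. As the gradient of $F$ vanishes,
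\[
\sum_{i=1}^mL_i^2=\id-\epsilon\Sigma^{-1}\leq\id.
\]
Multiplying by $\Sigma^2$, taking the trace and using \eqref{eq:half}, we find
\[
\|\Sigma\|_2^2-\epsilon\Tr\Sigma=\sum_{i=1}^m\|L_i\Sigma\|_2^2\leq\frac m2.
\]
Thus $\Sigma$ and the $L_i$ stay bounded as $\epsilon\to0$. Any limit point has the required properties.
\end{proof}

\begin{thm}\label{thm:upper}
Let $V\subseteq\Ms{D}$ have dimension $m$ and let $P_V$ be the orthogonal projection onto $V$. There is a completely positive map $\Phi:\Ms{D}\to\Ms{m+1}$ such that, for all $X\in\Ms{D}$,
\begin{equation}\label{eq:upper}
\frac{\|P_VX\|_2^2}{2\sqrt m}\leq\|\Phi(X)\|_2^2\leq\frac{\|P_VX\|_2^2}{2\sqrt m}+\|X\|_2^2.
\end{equation}
In particular, $\dist(\Phi,V)\leq(1+2\sqrt m)^{1/2}$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:factor} to an orthonormal basis $B_1,\ldots,B_m$ of $V$. Set $L_0=m^{-1/4}\id$ and
\[
\Phi(X)_{ij}=\Tr(\Sigma L_iXL_j),\qquad 0\leq i,j\leq m.
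\]
Then $\Phi(X)=\sum_{l=1}^DS_lXS_l^T$, where the $i$-th row of $S_l$ is $(L_i\Sigma^{1/2}e_l)^T$. So $\Phi$ is completely positive.

For $i\in[m]$, we have
\[
\Phi(X)_{0i}=m^{-1/4}\Tr(XL_i\Sigma)=\tfrac12m^{-1/4}\langle B_i,X\rangle.
\]
These entries and their transposes contribute exactly $\|P_VX\|_2^2/(2\sqrt m)$ to $\|\Phi(X)\|_2^2$. The corner entry satisfies
\[
\Phi(X)_{00}^2=\frac{\langle\Sigma,X\rangle^2}{m}\leq\frac12\|X\|_2^2.
\]
The remaining entries are $\Phi(X)_{ij}=\langle XL_i,L_j\Sigma\rangle$ with $i,j\in[m]$. By \eqref{eq:half}, we have $\|\sum_{j=1}^ma_jL_j\Sigma\|_2^2\leq|a|^2/2$ for all $a\in\setR^m$. Passing to the adjoint, $\sum_{j=1}^m\langle A,L_j\Sigma\rangle^2\leq\|A\|_2^2/2$ for every matrix $A$. Therefore
\[
\sum_{i,j=1}^m\Phi(X)_{ij}^2\leq\frac12\sum_{i=1}^m\Tr(XL_i^2X)\leq\frac12\|X\|_2^2.
\]
Adding the three contributions proves \eqref{eq:upper}.
\end{proof}

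The relative weight of $L_0$ is modelled on the top eigenvector of a star with $m$ leaves. The same square root appears in the Alon-Boppana bound and in its matrix versions \cite{Pis97,Has07}.

At a polynomial cost in the dimension, the sketch can be taken to be a single conjugation, as in \cite{BF19}.

\begin{prop}\label{prop:conj}
For every $V\subseteq\Ms{D}$ of dimension $m$, there is $S\in\M_{d,D}$ with $d=\OO(m^4)$ such that $X\mapsto SXS^T$ has distortion at most $30m^{1/4}$ on $V$.
\end{prop}
\begin{proof}
We keep the notation of the last proof. By \eqref{eq:upper}, $\|\Phi(X)\|_2\leq2\|X\|_2$ for all $X$. Let $K_i=L_i\Sigma^{1/2}$ and $H=\sum_{i=0}^mK_iK_i^T$. Then
\[
\|H\|_2^2=\Tr\Phi(H)\leq2\sqrt{m+1}\,\|H\|_2.
\]
Let $\eta=1/(8m)$ and let $Q$ be the spectral projection of $H$ for the eigenvalues in $[0,\eta]$. Its kernel has dimension at most $4(m+1)/\eta^2=\OO(m^3)$. Let the rows of $S_0$ be an orthonormal basis of $\ker Q+\sum_iB_i\ker Q$, which has dimension $\OO(m^4)$. Compressing $X\in V$ to this subspace changes only its block $QXQ$. Hence
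\begin{equation}\label{eq:heavy}
\|X-QXQ\|_2\leq\|S_0XS_0^T\|_2\leq\|X\|_2,\qquad X\in V.
\end{equation}

Let $z\in\setR^D$ be Gaussian and let $S_1$ have the rows $(QK_iz)^T$, $0\leq i\leq m$. Then $\mathcal E(X)=S_1XS_1^T-\Phi(QXQ)$ has mean zero. The variance of $z^TAz$ is at most $2\|A\|_2^2$. With $H'=QHQ\leq\eta\id$, we obtain
\[
\E\|\mathcal E(X)\|_2^2\leq2\Tr(H'XH'X)\leq2\eta^2\|X\|_2^2,\qquad
\E\|S_1X\|_2^2=\Tr(XH'X)\leq\eta\|X\|_2^2.
\]
We can therefore fix $z$ such that
\[
\sum_{i=1}^m\Big(\frac{\|\mathcal E(B_i)\|_2^2}{2\eta^2}+\frac{\|S_1B_i\|_2^2}{\eta}\Big)\leq2m.
\]
For $X\in V$ with $\|X\|_2=1$, the Cauchy-Schwarz inequality now gives $\|\mathcal E(X)\|_2\leq1/(4\sqrt m)$ and $\|S_1X\|_2\leq1/2$.

Let $S$ consist of the rows of $S_0$ and $S_1$. Adding the norms of the four blocks gives $\|SXS^T\|_2\leq1+\frac12+\frac12+\frac94=\frac{17}4$. On the other hand, by \eqref{eq:upper} and \eqref{eq:heavy},
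\[
\frac{m^{-1/4}}{\sqrt2}\leq\|\Phi(QXQ)\|_2+2\|X-QXQ\|_2\leq3\|SXS^T\|_2+\frac1{4\sqrt m}.
\]
Thus $\|SXS^T\|_2\geq m^{-1/4}/7$, and the distortion is at most $30m^{1/4}$.
\end{proof}

\section{Sketching random matrices}\label{sec:random}

We next prove that completely positive maps cannot improve on Theorem~\ref{thm:upper}. The reason is that random matrices form a quantum expander \cite{Has07}. Throughout this section, $G=(Z+Z^T)/\sqrt{2D}$ with $Z\in\M_{D,D}$ Gaussian. The estimates in the following lemma are known in substance. The moment argument for (c) comes from \cite{HT99} and \cite[Section 16]{Pis12}.

\begin{lem}\label{lem:goe}
Let $D\geq Cn$ and let $G_1,\ldots,G_n$ be independent copies of $G$. Put $G_0=\id$. With probability at least $1/2$, all of the following hold:
\begin{enumerate}
\item[(a)] $\|\sum_{i=1}^na_iG_i\|_\infty\leq8|a|$ for all $a\in\setR^n$;
\item[(b)] the matrix $\Gamma=(\tau(G_iG_j))_{i,j=0}^n$ satisfies $\frac12\id\leq\Gamma\leq2\id$;
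\item[(c)] $\|\sum_{i=1}^nG_i\otimes G_i-n\,\E[G\otimes G]\|_\infty\leq C\sqrt n$.
\end{enumerate}
\end{lem}
\begin{proof}
We check that each property fails with probability at most $1/6$. By Lemma~\ref{lem:gauss}(a), the event $\|G\|_\infty>\sqrt2(2+t)$ has probability at most $e^{-Dt^2/2}$. For $|a|=1$, the sum in (a) is distributed as $G$. Taking $t=1/2$ and a $1/2$-net of the sphere with at most $5^n$ points proves (a). Each entry of $\Gamma-\id$ has second moment at most $9/D^2$, so (b) follows from Markov's inequality for $\|\Gamma-\id\|_2^2$.

For (c), let $G_i'$ be further independent copies of $G$. The matrices $H_i^\pm=(G_i\pm G_i')/\sqrt2$ are again independent copies, and
\[
G_i\otimes G_i-G_i'\otimes G_i'=H_i^+\otimes H_i^-+H_i^-\otimes H_i^+.
\]
By Jensen's inequality, the expected norm in (c) is at most $2\,\E\|\sum_iG_i\otimes G_i'\|_\infty$. For a word $w\in[n]^{2p}$, put $e_w=\E\Tr(G_{w_1}\cdots G_{w_{2p}})$. Monomials in independent centered Gaussians have nonnegative expectation, so $e_w\geq0$. H\"older's inequality gives $e_w\leq\E\Tr G^{2p}$. Moreover, $\sum_we_w=\E\Tr(\sum_{i=1}^nG_i)^{2p}=n^p\,\E\Tr G^{2p}$. Hence
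\[
\E\Tr\Big(\sum_{i=1}^nG_i\otimes G_i'\Big)^{2p}=\sum_we_w^2\leq n^p\big(\E\Tr G^{2p}\big)^2.
\]
For $p=D$, the tail bound above gives $\E\Tr G^{2p}\leq C^p$. So the expected norm in (c) is at most $C\sqrt n$, and Markov's inequality applies.
\end{proof}

\begin{thm}\label{thm:cp}
Let $m\geq2$ and $Cm\leq d\leq D$, and put $\kappa=\min\{m^{1/4},\sqrt{D/d}\}$.
\begin{enumerate}
\item[(a)] For every $V\subseteq\Ms{D}$ of dimension $m$, there is a completely positive map $\Phi:\Ms{D}\to\Ms{d}$ with $\dist(\Phi,V)\leq C\kappa$.
\item[(b)] Let $V$ be spanned by matrices $G_0,\ldots,G_{m-1}$ with the properties in Lemma~\ref{lem:goe}. Then every completely positive map $\Phi:\Ms{D}\to\Ms{d}$ has $\dist(\Phi,V)\geq c\kappa$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Theorem~\ref{thm:upper}, padded with zeros, gives distortion at most $\sqrt3m^{1/4}$. By Lemma~\ref{lem:gauss}, a Gaussian $S\in\M_{d,D}$ satisfies with positive probability
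\[
\frac d{12}\|X\|_2\leq\|SXS^T\|_2\leq\|SX\|_2\|S\|_\infty\leq6\sqrt{dD}\,\|X\|_2
\]
for all $X\in V$. This gives distortion at most $72\sqrt{D/d}$.

(b) Let $n=m-1$ and $\Phi(X)=\sum_lS_lXS_l^T$. Regard the matrix $S_l^TS_{l'}$ as a vector $v_{ll'}\in\setR^D\otimes\setR^D$. Then
\[
\|\Phi(X)\|_2^2=\sum_{l,l'}v_{ll'}^T(X\otimes X)v_{ll'},\qquad\sum_{l,l'}|v_{ll'}|^2=\|\Phi(\id)\|_2^2.
\]
Lemma~\ref{lem:goe}(c) therefore implies
\begin{equation}\label{eq:expander}
\sum_{i=1}^n\|\Phi(G_i)\|_2^2\leq C\sqrt n\,\|\Phi(\id)\|_2^2+n\,\E\|\Phi(G)\|_2^2,
\end{equation}
where the expectation is over a fresh copy of $G$, with $\Phi$ fixed.

If $g\in\setR^D$ is Gaussian, then $gg^T$ has the same covariance as $\sqrt D\,G$. Since $\Phi(gg^T)\geq0$, its Hilbert-Schmidt norm is at most its trace. This trace is a nonnegative quadratic form in $g$, so its second moment is at most three times its squared mean. Thus
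\[
D\,\E\|\Phi(G)\|_2^2\leq\E\big(\Tr\Phi(gg^T)\big)^2\leq3\big(\Tr\Phi(\id)\big)^2\leq3d\,\|\Phi(\id)\|_2^2.
\]
Inserting this into \eqref{eq:expander} and using \eqref{eq:criterion} with $\tau(G_i^2)\geq1/2$, we get
\[
\dist(\Phi,V)^2\geq\frac{n/2}{C\sqrt n+3nd/D}\geq c\kappa^2.\qedhere
\]
\end{proof}

The same space shows that a sketch with diagonal output does worse. Its diagonal entries are $\Tr(\sigma_lX)$ with $\sigma_l\geq0$. By duality, Lemma~\ref{lem:goe}(a) gives
\begin{equation}\label{eq:weak}
\sum_{i=1}^n\Tr(\sigma G_i)^2\leq64(\Tr\sigma)^2\qquad\text{for all }\sigma\geq0.
\end{equation}
So \eqref{eq:criterion} applies with $\Lambda=64$, and the distortion is at least $\sqrt{n/128}$.

Complete positivity cannot be dropped from Theorem~\ref{thm:cp}(b). The next proposition is a finite-dimensional counterpart of the fact that free group factors can be approximated by positive maps of finite rank, but not by completely positive ones \cite{DCH85,Pis20}.

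\begin{prop}\label{prop:separation}
For the space $V$ of Theorem~\ref{thm:cp}(b) and $d\geq Cm$, there is a positive map $\Phi:\Ms{D}\to\Ms{d}$ with $\dist(\Phi,V)\leq256$.
\end{prop}
\begin{proof}
Let $n=m-1$, let $g_1,\ldots,g_n\in\Ms{d}$ also have the properties in Lemma~\ref{lem:goe}, and set
\[
\Phi(X)=\tau(X)\id+\frac1{64}\sum_{i=1}^n\tau(G_iX)\,g_i.
\]
If $X\geq0$, the vector $(\tau(G_iX))_{i=1}^n$ has length at most $8\tau(X)$ by \eqref{eq:weak}. The second term then has operator norm at most $\tau(X)$, so $\Phi(X)\geq0$. On $V$, the map $\Phi$ is a composition of three maps: $X\mapsto(\tau(G_iX))_{i=0}^n$, a diagonal scaling, and $a\mapsto a_0\id+\sum_ia_ig_i$. By Lemma~\ref{lem:goe}(b), their distortions are at most $2$, $64$ and $2$.
\end{proof}

\section{Bounding the distortion of all positive maps}\label{sec:positive}

In view of Proposition~\ref{prop:separation}, we need different matrices to prove a bound for all positive maps. We will track the following quantity. It is the largest squared norm of a sketched family in the sense of Pisier's operator Hilbert space \cite[Chapter 7]{Pis03}.

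\begin{defi}
For a family $Y=(Y_1,\ldots,Y_n)$ in $\Ms{D}$, let
\[
\Lambda_d(Y)=\sup_\Psi\Big\|\sum_{j=1}^n\Psi(Y_j)\otimes\Psi(Y_j)\Big\|_\infty,
\]
where $\Psi:\Ms{D}\to\Ms{d}$ ranges over the positive subunital maps.
\end{defi}

Let $\Phi$ be positive, with $\rho$ and $\Psi$ as in \eqref{eq:normal}. For symmetric $u$, the matrix $u\otimes u$ represents the map $\rho\mapsto u\rho u$. Hence
\begin{equation}\label{eq:lambda}
\sum_j\|\Phi(Y_j)\|_2^2=\sum_j\big\langle\rho,\Psi(Y_j)\rho\Psi(Y_j)\big\rangle\leq\Lambda_d(Y)\|\Phi(\id)\|_2^2.
\end{equation}
By \eqref{eq:criterion}, it is enough to find $n$ matrices with $\tau(Y_j^2)\geq n^{-o(1)}$ and $\Lambda_d(Y)\leq n^{1/2+o(1)}$.

Our building blocks are Gaussian sketches of commuting sign matrices. They are signed sums of one common family of positive semidefinite matrices, and this structure survives any positive map.

\begin{lem}\label{lem:block}
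Let $n\geq1$ and $\lambda\geq2$ be integers, and let $\mu$ be the uniform probability measure on $\Omega=\{-1,1\}^n$. There are $D\leq C2^n$ and positive semidefinite $M_\omega\in\Ms{D}$, $\omega\in\Omega$, with the following properties.
\begin{enumerate}
\item[(a)] For every $A\subseteq\Omega$, we have $\sum_{\omega\in A}M_\omega\leq(\mu(A)+\lambda^{-1})\id$.
\item[(b)] The matrices $W_i=\sqrt\lambda\sum_\omega\omega_iM_\omega$ satisfy $\|W_i\|_\infty\leq1$ and $\tau(W_i^2)\geq12^{-4}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D=C2^n$ with $C$ a large integer, let $N=\lambda D$, and let $S\in\M_{D,N}$ be Gaussian. Split $[N]$ into $2^n$ parts of equal size, with coordinate projections $\Pi_\omega$, and set
\[
M_\omega=\frac{S\Pi_\omega S^T}{12N}.
\]
Fix $A\subseteq\Omega$. By Lemma~\ref{lem:gauss}(a), except with probability $e^{-D/2}$,
\[
\Big\|\sum_{\omega\in A}S\Pi_\omega S^T\Big\|_\infty\leq\big(\sqrt{\mu(A)N}+2\sqrt D\big)^2\leq5N\big(\mu(A)+\lambda^{-1}\big).
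\]

The diagonal matrix $Z_i=\sum_\omega\omega_i\Pi_\omega$ has $N/2$ entries of each sign. Therefore
\[
12\sqrt{DN}\,W_i=SZ_iS^T=S_+S_+^T-S_-S_-^T
\]
with Gaussian $S_\pm\in\M_{D,N/2}$. Except with probability $4e^{-D/2}$, all singular values of $S_\pm$ are within $2\sqrt D$ of $\sqrt{N/2}$. As $D\leq N/2$, this gives $\|S_\pm S_\pm^T-\frac N2\id\|_\infty\leq6\sqrt{DN}$, and so $\|W_i\|_\infty\leq1$. Lemma~\ref{lem:gauss}(b) shows that $\|SZ_iS^T\|_2\geq D\sqrt N/12$, except with probability $Ce^{-cD}$. This is the bound $\tau(W_i^2)\geq12^{-4}$.

Summed over the $2^{2^n}$ sets $A$ and the $n$ indices $i$, the failure probabilities are less than one.
\end{proof}

The next lemma is the central step. It multiplies the number of matrices by $\lambda^2$, whereas $\Lambda_d$ is multiplied only by $16\lambda$, up to an additive error. It is important that each $Y_j$ receives its own set of signs.

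\begin{lem}\label{lem:step}
Let $Y=(Y_j)_{j\in[n]}$ be symmetric matrices with $\|Y_j\|_\infty\leq1$, and let $\lambda\geq2$ be an integer. Take $M_\omega$ and $W_{ja}$ from Lemma~\ref{lem:block}, with the index set $[n]\times[\lambda^2]$ in place of $[n]$. Let $U$ be the family of the $n\lambda^2$ matrices $U_{ja}=Y_j\otimes W_{ja}$. Then, for every $d$ and every even integer $p\geq\log(d^2\lambda)$,
\[
\Lambda_d(U)\leq16\lambda\,\Lambda_d(Y)+11p\lambda^2\sqrt n.
\]
\end{lem}
\begin{proof}
Fix a positive subunital map $\Psi$ into $\Ms{d}$. Put $u_{ja}=\Psi(U_{ja})$, so that $\|u_{ja}\|_\infty\leq1$. We have to bound $t=\|T\|_\infty$, where $T=\sum_{j,a}u_{ja}\otimes u_{ja}$. For $\omega\in\Omega$, define
\[
z_j(\omega)=\sum_a\omega_{ja}u_{ja},\qquad f(\omega)=\Big\|\sum_jz_j(\omega)\otimes z_j(\omega)\Big\|_\infty^{1/2}.
\]

We first bound $t$ in terms of $f$. Expanding $W_{ja}$ in the first tensor factor of $T$ gives
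\[
T=\sqrt\lambda\sum_\omega\sum_j\Psi(Y_j\otimes M_\omega)\otimes z_j(\omega).
\]
The map $X\mapsto\Psi(X\otimes M_\omega)$ is positive. By \eqref{eq:normal}, it equals $N_\omega^{1/2}\Psi_\omega(X)N_\omega^{1/2}$, where $N_\omega=\Psi(\id\otimes M_\omega)$ and $\Psi_\omega$ is a positive subunital map into $\Ms{d}$. By Theorem~\ref{thm:tools}(a), the symmetric matrix $\sum_j\Psi_\omega(Y_j)\otimes z_j(\omega)$ has norm at most $\sqrt{\Lambda_d(Y)}f(\omega)$. Conjugating it by $N_\omega^{1/2}\otimes\id$ and summing over $\omega$, we obtain
\[
\pm T\leq\sqrt{\lambda\Lambda_d(Y)}\;\Psi\Big(\id\otimes\sum_\omega f(\omega)M_\omega\Big)\otimes\id.
\]
As $\Psi$ is subunital, this implies
\begin{equation}\label{eq:self}
t\leq\sqrt{\lambda\Lambda_d(Y)}\;\Big\|\sum_\omega f(\omega)M_\omega\Big\|_\infty.
\end{equation}

Next we bound $f$ for every $\omega$. Since $\sum_jz_j\otimes z_j=\sum_{j,a}u_{ja}\otimes\omega_{ja}z_j$, Theorem~\ref{thm:tools}(a) gives $f(\omega)^4\leq t\,\lambda^2f(\omega)^2$. That is,
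\begin{equation}\label{eq:worst}
f(\omega)\leq\lambda\sqrt t.
\end{equation}

For most $\omega$ there is a better bound. Let $\omega,\omega'$ be independent with distribution $\mu$, and consider
\[
\Delta(\omega)=\sum_jz_j(\omega)\otimes z_j(\omega)-T=\sum_j\sum_{a\neq b}\omega_{ja}\omega_{jb}\,u_{ja}\otimes u_{jb}.
\]
By decoupling, $\|\Delta\|_{(p)}\leq4\|\sum_{j,b}\omega'_{jb}\,z_j(\omega)\otimes u_{jb}\|_{(p)}$. We apply the Khintchine inequality in $\omega'$ for fixed $\omega$. The squares of the coefficients satisfy $\sum_{j,b}z_j^2\otimes u_{jb}^2\leq\lambda^2\sum_jz_j^2\otimes\id$. Together with the triangle inequality, this yields
\[
\|\Delta\|_{(p)}\leq4\sqrt p\,\lambda\,\Big\|\sum_jz_j^2\Big\|_{(p/2)}^{1/2}
\leq4\sqrt p\,\lambda\Big(\sum_j\|z_j\|_{(p)}^2\Big)^{1/2}
\leq4p\lambda^2\sqrt n.
\]
The last step uses $\|z_j\|_{(p)}\leq\sqrt p\,\lambda$, again by the Khintchine inequality. Let $h=11p\lambda^2\sqrt n$ and $A=\{\omega:\|\Delta(\omega)\|_\infty>h\}$. The matrix $\Delta$ has dimension $d^2$, so Markov's inequality gives
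\[
\mu(A)\leq d^2(4/11)^p\leq d^2e^{-p}\leq\lambda^{-1}.
\]

Outside $A$ we have $f(\omega)^2\leq t+h$, and on $A$ we use \eqref{eq:worst}. By Lemma~\ref{lem:block}(a),
\[
\Big\|\sum_\omega f(\omega)M_\omega\Big\|_\infty\leq2\sqrt{t+h}+\lambda\sqrt t\cdot\frac2\lambda\leq4\sqrt{t+h}.
\]
Inserting this into \eqref{eq:self}, we find
\[
t\leq4\sqrt{\lambda\Lambda_d(Y)(t+h)}\leq8\lambda\Lambda_d(Y)+\frac{t+h}2,
\]
and hence $t\leq16\lambda\Lambda_d(Y)+h$.
\end{proof}

The additive error exceeds the square root of the size of the new family by a factor of order $p\lambda$. When we iterate the lemma, this factor is lost only once.

\begin{thm}\label{thm:positive}
For every $m\geq5$, there are $D\leq2^{Cm}$ and a subspace $V\subseteq\Ms{D}$ of dimension at most $m$ such that, for every $d$ and every positive map $\Phi:\Ms{D}\to\Ms{d}$,
\[
\dist(\Phi,V)\geq\frac{m^{1/4}}{e^{C\sqrt{\log m}}\sqrt{\log(2d)}}.
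\]
\end{thm}
\begin{proof}
Let $s=\lfloor\sqrt{\log_4(m-1)}\rfloor$ and $\lambda=2^s$, so that $\lambda^{2s}\leq m-1$. Let $Y^{(0)}$ consist of the $1\times1$ matrix $1$. For $r\in[s]$, obtain $Y^{(r)}$ from $Y^{(r-1)}$ by the construction in Lemma~\ref{lem:step}. This construction does not depend on $d$.

The family $Y^{(r)}$ has $\lambda^{2r}$ members. By Lemma~\ref{lem:block}(b), each member $U$ satisfies $\|U\|_\infty\leq1$ and $\tau(U^2)\geq12^{-4r}$. Let $V$ be spanned by $\id$ and $Y^{(s)}$. Then $\dim V\leq m$, and the matrices have dimension $D\leq\prod_{r=1}^sC2^{\lambda^{2r}}\leq2^{Cm}$.

Given $d$, let $p$ be the smallest even integer with $p\geq\log(d^2\lambda)$. Thus $p\leq Cs\log(2d)$. Put $R_r=\Lambda_d(Y^{(r)})/\lambda^r$. Then $R_0=1$, and Lemma~\ref{lem:step} with $n=\lambda^{2r-2}$ gives
\[
R_r\leq16R_{r-1}+11p\lambda.
\]
It follows that $R_r+p\lambda\leq16(R_{r-1}+p\lambda)$, and so $R_s\leq2\cdot16^sp\lambda$. By \eqref{eq:lambda} and \eqref{eq:criterion},
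\[
\dist(\Phi,V)^2\geq\frac{\lambda^{2s}\,12^{-4s}}{2\cdot16^s\,p\,\lambda^{s+1}}\geq\frac{2^{s^2}}{C^s\log(2d)}.
\]
Finally, $(s+1)^2>\log_4(m-1)$ gives $2^{s^2}\geq2^{-2s-1}\sqrt{m-1}$, and $s\leq\sqrt{\log m}$.
\end{proof}

\section{Optimal distortion and open cases}\label{sec:summary}

Let $K(m,d)$ be the supremum, over all $D$ and all $V\subseteq\Ms{D}$ of dimension at most $m$, of the infimum of $\dist(\Phi,V)$ over the positive maps $\Phi:\Ms{D}\to\Ms{d}$. Theorems~\ref{thm:upper} and~\ref{thm:positive} answer the question of the introduction.

\begin{thm}
For $m\geq5$ and $d\geq m+1$,
\[
\frac{m^{1/4}}{e^{C\sqrt{\log m}}\sqrt{\log(2d)}}\leq K(m,d)\leq(1+2\sqrt m)^{1/2}.
\]
In particular, $K(m,d)=m^{1/4+o(1)}$ whenever $m+1\leq d\leq2^{m^{o(1)}}$.
\end{thm}

The lower bound uses only the distances between the positive semidefinite matrices $0$, $\id$ and $\id+U$, where $U$ runs through $Y^{(s)}$. The exponent is therefore also $1/4$ if one only wants to preserve the pairwise distances between $m$ positive semidefinite matrices.

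Two cases are not settled by our bounds. For completely positive maps, Theorem~\ref{thm:cp} gives the order $m^{1/4}$ for every $d\geq Cm$, however large, once $D\geq d\sqrt m$. For positive maps, our lower bound weakens when $\log d$ is a power of $m$, and we do not know the exponent for unrestricted $d$. We also do not know whether the factor $e^{C\sqrt{\log m}}\sqrt{\log(2d)}$ can be removed when $d$ is polynomial in $m$.

\begin{thebibliography}{WCD$^+$26}

\bibitem[BF19]{BF19}
A.~Bluhm and D.~Stilck Fran\c{c}a.
\newblock Dimensionality reduction of SDPs through sketching.
\newblock {\em Linear Algebra Appl.}, 563:461--475, 2019. ArXiv 1707.09863.

\bibitem[BRW18]{BRW18}
A.~Bluhm, L.~Rauber, and M.~M. Wolf.
\newblock Quantum compression relative to a set of measurements.
\newblock {\em Ann. Henri Poincar\'e}, 19, 2018. ArXiv 1708.04898.

\bibitem[Buc05]{Buc05}
A.~Buchholz.
\newblock Optimal constants in Khintchine type inequalities for fermions, Rademachers and $q$-Gaussian operators.
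\newblock {\em Bull. Pol. Acad. Sci. Math.}, 53:315--321, 2005.

\bibitem[Cad19]{Cad19}
L.~Cadilhac.
\newblock Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces.
\newblock {\em Adv. Math.}, 352, 2019.

\bibitem[DCH85]{DCH85}
J.~De~Canni\`ere and U.~Haagerup.
\newblock Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups.
\newblock {\em Amer. J. Math.}, 107:455--500, 1985.

\bibitem[DS01]{DS01}
K.~R. Davidson and S.~J. Szarek.
\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

\bibitem[FR13]{FR13}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem[GPST24]{GPST24}
M.~Guedes-Ayala, P.-L. Poirion, L.~Schewe, and A.~Takeda.
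\newblock Sparse sub-gaussian random projections for semidefinite programming relaxations.
\newblock {\em ArXiv 2406.14249}, 2024.

\bibitem[Haa85]{Haa85}
U.~Haagerup.
\newblock Injectivity and decomposition of completely bounded maps.
\newblock In {\em Lecture Notes in Math.} 1132, pages 170--222. Springer, 1985.

\bibitem[Has07]{Has07}
M.~B. Hastings.
\newblock Random unitaries give quantum expanders.
\newblock {\em Phys. Rev. A}, 76:032315, 2007.

\bibitem[HMS11]{HMS11}
A.~W. Harrow, A.~Montanaro, and A.~J. Short.
\newblock Limitations on quantum dimensionality reduction.
\newblock In {\em ICALP}, 2011. ArXiv 1012.2262.

\bibitem[HT99]{HT99}
U.~Haagerup and S.~Thorbj{\o}rnsen.
\newblock Random matrices and $K$-theory for exact $C^*$-algebras.
\newblock {\em Doc. Math.}, 4:341--450, 1999.

\bibitem[LP86]{LP86}
F.~Lust-Piquard.
\newblock In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$.
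\newblock {\em C. R. Acad. Sci. Paris S\'er. I}, 303:289--292, 1986.

\bibitem[Pis97]{Pis97}
G.~Pisier.
\newblock Quadratic forms in unitary operators.
\newblock {\em Linear Algebra Appl.}, 267:125--137, 1997.

\bibitem[Pis03]{Pis03}
G.~Pisier.
\newblock {\em Introduction to Operator Space Theory}.
\newblock Cambridge University Press, 2003.

\bibitem[Pis12]{Pis12}
G.~Pisier.
\newblock Grothendieck's theorem, past and present.
\newblock {\em Bull. Amer. Math. Soc.}, 49:237--323, 2012.

\bibitem[Pis20]{Pis20}
G.~Pisier.
\newblock Seemingly injective von Neumann algebras.
\newblock {\em ArXiv 2010.13743}, 2020.

\bibitem[PLT20]{PLT20}
P.-L. Poirion, B.~F. Louren\c{c}o, and A.~Takeda.
\newblock Random projection of linear and semidefinite problem with linear inequalities.
\newblock {\em ArXiv 2007.00242}, 2020.

\bibitem[SH16]{SH16}
C.~J. Stark and A.~W. Harrow.
\newblock Compressibility of positive semidefinite factorizations and quantum models.
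\newblock {\em IEEE Trans. Inform. Theory}, 62(5):2867--2880, 2016.

\bibitem[WCD$^+$26]{WCD26}
L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter.
\newblock Incompressible quantum information.
\newblock {\em ArXiv 2611.28361}, 2026.

\end{thebibliography}

\end{document}
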